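\documentclass[final,hidelinks,onefignum,onetabnum]{siamart250211}

\usepackage{amsmath,amsfonts,amssymb,mathtools,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newsiamremark{remark}{Remark}

\headers{Gaussian Encoders near the Training Resolution}{}

\title{Gaussian RONOM Encoders near the Training Resolution: Sharp Robustness Bounds from Theta Divisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neural operators are meant to accept inputs on grids other than the training grid. Reduced-order neural operator modeling (RONOM) does so through a regularized least-squares projection onto Gaussians, and its discretization error bound contains a constant proportional to $1/\lambda$, with $\lambda$ the regularization parameter. This work determines how far that constant can be lowered. On the $d$-dimensional torus, we consider $S^d$ equispaced Gaussians of fixed shape relative to their spacing, a normalized regularizer of bounded condition number, and a uniform input grid of $n^d$ points with $S<n\le 2S$. For $\eps=1-S/n$ and $0\le\lambda\le1$, the optimal constant has order $(\lambda+\eps^m)^{-1}$, and the worst-case amplification of the input has order $(\lambda+\eps^m)^{-1/2}$. The exponent $m$ is the largest multiplicity of a zero of the Riemann theta function associated with the Gaussian. The isotropic Gaussians of RONOM have $m=d$, the worst possible value, whereas almost every covariance has $m=1$. Moreover, no localized Lipschitz Riesz basis of the same size improves on the exponent one for all shifts of the input grid. For example, in the plane with $n=S+1$ and $\lambda=0$, any small fixed tilt of the Gaussians lowers the amplification from order $S$ to order $\sqrt S$.
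\end{abstract}

\section{Introduction}
A neural operator is defined on functions but evaluated on samples, and the sampling grid may change after training. Two questions then arise. The first is whether the discretized operator converges as the grid is refined, which has been quantified for the Fourier neural operator \cite{LST}. The second is whether it behaves well on every grid that is at least as fine as the training grid. Representation equivalent operators \cite{ReNO}, such as the convolutional neural operator \cite{CNO}, address the second question with bandlimited functions, whose basis is not localized.

The RONOM framework of Dummer, Ye, and Brune \cite{DYB} uses a localized basis instead. Its encoder fits Gaussians centered on the training grid to the samples by regularized least squares. With $\bm\alpha$ the fitted coefficients and $\bm\alpha^\dagger$ those of the continuous projection, the estimate in \cite[Section 2.3.2]{DYB} reads
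\begin{equation}\label{eq:source}
\norm{\bm\alpha-\bm\alpha^\dagger}\le K\Big(\norm{\bm b-\widehat{\bm b}}+\norm{\widehat\Phi-\Phi}\,\norm{(\Phi+\lambda\mathrm L)^{-1}}\,\norm{\bm b}\Big),
\qquad K=\frac{\norm{\mathrm L^{-1}}}{\lambda}.
\end{equation}
Here $\Phi$ is the Gram matrix, $\bm b$ collects the inner products of the input with the basis, hats denote quadrature approximations, and $\lambda\mathrm L$ is the regularizer. This estimate supplies the spatial part of the error bound for the whole operator. The factor $K$ is unbounded as $\lambda\to0$, although $\Phi$ is invertible. It is natural to hope that $K$ can be replaced by a multiple of $\norm{(\Phi+\lambda\mathrm L)^{-1}}$ once the input grid is finer than the training grid. The experiments in \cite{DYB} are consistent with this hope, but every finer grid tested there has at least twice the training resolution.

The remaining range is related to Gabor frames near the critical density. Write $\eps$ for the relative oversampling. Borichev, Gr\"ochenig, and Lyubarskii \cite{BGL} proved that the lower frame bound of the univariate Gaussian on a square lattice has order $\eps$, and Luef and Wang \cite{LW} gave an explicit lower bound. Tensor products of this example have order $\eps^d$ in dimension $d$. In the other direction, Gr\"ochenig, Romero, and Speckbacher \cite{GRS} proved the upper bound $C\eps$ in every dimension for windows in the modulation space $M^1_2$. Multivariate sampling sets of nearly critical density are constructed in \cite{RUZ}, the frame property is known to depend on the covariance \cite[Theorem 1.10]{LW}, and the existence of regular windows for a given lattice is studied in \cite{CP,DLT}. As far as we know, the gap between $\eps^d$ and $\eps$ has not been resolved for nonseparable Gaussians.

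This work resolves the gap for all real Gaussians on uniformly refined grids, and thereby finds the optimal order of $K$. The starting point is an exact identity: after a Bargmann-type transform, sampling a sum of Gaussians on a finer grid is multiplication by a Riemann theta function. The loss of stability is then decided by the most singular zero of that function. We work on the torus with $S^d$ basis functions and $n^d$ equispaced samples, where $S<n\le2S$ and $\eps=1-S/n$. The contributions are the following.
\begin{itemize}
\item \textbf{Sharp estimates}: for a Gaussian of fixed shape, a normalized regularizer of bounded condition number, and $0\le\lambda\le1$, the best $K$ in \eqref{eq:source} has order $(\lambda+\eps^m)^{-1}$. Here $m$ is the maximal multiplicity of the theta divisor. The worst-case amplification has order $(\lambda+\eps^m)^{-1/2}$ (Theorem~\ref{thm:main}).
\item \textbf{Lower bound}: every localized Lipschitz Riesz basis, translation invariant or not, has a squared sampling constant of at most $C\eps$ on some shift of the input grid (Theorem~\ref{thm:local}).
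\item \textbf{Basis design}: the isotropic Gaussians of RONOM have the largest possible exponent $m=d$, while almost every Gaussian attains the optimal exponent $m=1$ (Theorem~\ref{thm:mult}). We compute the leading constant in both cases and describe the transition between them in the plane.
\end{itemize}
These are worst-case statements about inputs that oscillate at the scale of the grid. They do not affect the convergence proved in \cite{DYB} for a fixed smooth input and a fixed basis.

\section{The discretized Gaussian encoder}
This section defines the quantities to be estimated and introduces the theta function. It then derives the multiplication identity and two local estimates, which are combined in Section~\ref{sec:estimates}.

\subsection{Problem statement}
Let $\T^d=\R^d/\Z^d$, let $S<n\le2S$ be positive integers, and put
\[
a=S/n\in[1/2,1),\qquad \eps=1-a .
\]
An input $f$ is sampled at $x_k=\tau+k/n$, $k\in\{0,\dots,n-1\}^d$, where $\tau\in\R^d$ is a shift. The trapezoidal rule gives the seminorm $\norm f_n^2=n^{-d}\sum_k|f(x_k)|^2$. Let $\V$ be spanned by $S^d$ real, continuous, linearly independent functions $\phi_j$. Among all $u=\sum_j\alpha_j\phi_j$, the projections $\P^\lambda f$ and $\widehat\P^\lambda f$ of \cite{DYB} minimize
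\[
\norm{u-f}_{L_2}^2+\lambda\bm\alpha^\top\mathrm L\bm\alpha
\qquad\text{and}\qquad
\norm{u-f}_{n}^2+\lambda\bm\alpha^\top\mathrm L\bm\alpha ,
\]
respectively, where $\mathrm L$ is positive definite. Define
\[
\Phi_{ij}=\langle\phi_i,\phi_j\rangle_{L_2},\quad b_j=\langle f,\phi_j\rangle_{L_2},\quad G_{kj}=n^{-d/2}\phi_j(x_k),\quad \widehat\Phi=G^\top G,
\]
and $\widehat{\bm b}=n^{-d/2}G^\top(f(x_k))_k$. The coefficients of the two projections are
\[
\bm\alpha^\dagger=(\Phi+\lambda\mathrm L)^{-1}\bm b,\qquad \bm\alpha=H^{-1}\widehat{\bm b},\qquad H\coloneqq\widehat\Phi+\lambda\mathrm L .
\]
Unlabeled norms are Euclidean or spectral. Since these matrices are real, their norms and eigenvalues may be tested with complex vectors.

Let $K_{\mathrm{opt}}$ be the least $K$ for which the inequality in \eqref{eq:source} holds for all continuous $f$. Let $\mathcal T_n$ be the space of real trigonometric polynomials of degree at most $n/2$ in each variable. The sampling constant, the amplification, and the relative discretization error are
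\[
\sigma=\min_{u\in\V\setminus\{0\}}\frac{\norm u_n}{\norm u_{L_2}},\qquad
R=\sup_{\norm f_n=1}\norm{\widehat\P^\lambda f}_{L_2},\qquad
\D=\sup_{f\in\mathcal T_n\setminus\{0\}}\frac{\norm{\widehat\P^\lambda f-\P^\lambda f}_{L_2}}{\norm f_{L_2}} .
\]

\begin{lemma}\label{lem:basic}
If $\sigma>0$ and $\lambda\ge0$, then
\[
K_{\mathrm{opt}}=\norm{H^{-1}},\qquad R=\norm{GH^{-1}\Phi^{1/2}},\qquad R-1\le\D\le2^{d/2}R+1 .
\]
In particular, $R=1/\sigma$ for $\lambda=0$.
\end{lemma}
\begin{proof}
The identity $H(\bm\alpha^\dagger-\bm\alpha)=\bm b-\widehat{\bm b}+(\widehat\Phi-\Phi)\bm\alpha^\dagger$ from \cite{DYB} gives $K_{\mathrm{opt}}\le\norm{H^{-1}}$. The measures $\delta_{x_k}$ and $\phi_j\dint x$ are linearly independent, so there is a continuous $f$ with $\bm b=0$ and any prescribed samples. As $G^\top$ is onto, $\widehat{\bm b}$ is then arbitrary, and \eqref{eq:source} becomes $\norm{H^{-1}\widehat{\bm b}}\le K\norm{\widehat{\bm b}}$. This proves the first formula. The second follows from $\norm u_{L_2}=\norm{\Phi^{1/2}\bm\alpha}$ by transposition.

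At most $2^d$ frequencies of $\mathcal T_n$ agree modulo $n$, so $\norm f_n\le2^{d/2}\norm f_{L_2}$ on $\mathcal T_n$. Conversely, the real part of the discrete Fourier interpolant realizes any real samples by some $f\in\mathcal T_n$ with $\norm f_{L_2}\le\norm f_n$. Since $\P^\lambda$ is a contraction in $L_2$, the triangle inequality gives the bounds on $\D$.
\end{proof}

\subsection{Gaussian bases and their theta functions}
For a real symmetric positive definite matrix $A$, let $g(y)=e^{-\pi y^\top Ay}$ and
\begin{equation}\label{eq:basis}
\phi_j(x)=S^{d/2}\sum_{\nu\in\Z^d}g\big(S(x+\nu)-j\big),\qquad j\in\{0,\dots,S-1\}^d .
\end{equation}
The width chosen in \cite{DYB} corresponds to $g(y)=2^{-|y|^2}$, that is, $A=(\ln2/\pi)I$. The associated Riemann theta function is
\[
\vartheta(z;A)=\sum_{j\in\Z^d}e^{-\pi j^\top Aj+2\pi ij\cdot z},\qquad z\in\CC^d,
\]
where the dot product is bilinear. We denote by $m(A)$ the largest order of vanishing of $\vartheta(\cdot\,;A)$ at a point of $\CC^d$. Thus $m(A)=1$ means that the gradient is nonzero at every zero.

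It is convenient to use the lattice $\Gamma=A^{1/2}\Z^d$, its dual $\Gamma^*=A^{-1/2}\Z^d$, and the variable $w=\xi+i\eta=A^{-1/2}z$. For $1/2\le a\le1$, set
\begin{equation}\label{eq:theta}
\begin{aligned}
\theta_a(w)&=\vartheta(A^{1/2}w;aA)=\sum_{\gamma\in\Gamma}e^{-\pi a|\gamma|^2+2\pi i\gamma\cdot w},\\
Z_a(w)&=e^{-\pi|\eta|^2/a}\theta_a(w)=\sum_{\gamma\in\Gamma}e^{-\pi a|\gamma+\eta/a|^2+2\pi i\gamma\cdot\xi}.
\end{aligned}
\end{equation}
The function $W_a=|Z_a|^2$ is smooth and periodic under $\Gamma^*+ia\Gamma$. Its mean over $\eta$ is denoted by $M_a(\xi)$. Poisson summation and Parseval's identity give
\begin{equation}\label{eq:mean}
M_a(\xi)=\det(aA)^{-1}\sum_{\nu\in\Gamma^*}e^{-2\pi|\xi-\nu|^2/a}>0 .
\end{equation}

The zeros of $\theta_1$ form the theta divisor of the abelian variety $\CC^d/(\Gamma^*+i\Gamma)$, principally polarized by the standard Hermitian form. This divisor is nonempty. We use two published facts about the theta divisor of a principally polarized abelian variety of dimension $d$. Every point has multiplicity at most $d$ (Koll\'ar \cite[Theorem 17.13]{Kollar}). If some point has multiplicity $d$, then the polarized variety is a product of $d$ elliptic curves (Smith and Varley \cite{SV}). The next theorem translates these facts to our setting. Its last part adapts the heat equation argument of Andreotti and Mayer \cite{AM} to real matrices $A$.

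\begin{theorem}\label{thm:mult}
One has $1\le m(A)\le d$. Equality $m(A)=d$ holds if and only if $U^\top AU$ is diagonal for some $U\in GL_d(\Z)$. The matrices with $m(A)=1$ form an open set whose complement in the positive definite cone has measure zero.
\end{theorem}
\begin{proof}
The first claim was just quoted. A change of basis in $GL_d(\Z)$ does not alter $m(A)$. For diagonal $A$, the function $\vartheta$ is a product of $d$ univariate theta functions with simple zeros, so $m(A)=d$.

Conversely, let $m(A)=d$. Then $\Gamma^*+i\Gamma$ is an orthogonal sum of lattices $\Lambda_1,\dots,\Lambda_d$, each spanning a complex line. Write a shortest nonzero vector of $\Lambda_l$ as $v=\nu+i\gamma$ with $\nu\in\Gamma^*$ and $\gamma\in\Gamma$. If both summands were nonzero, their orthogonal projections onto $\CC v$ would be elements of $\Lambda_l$ shorter than $v$. They would both vanish, although their sum is $v$. Hence $\CC v=\CC e_l$ for a real unit vector $e_l$, and the $e_l$ are orthonormal. The projection onto $\CC e_l$ preserves both the lattice and $i\R^d$, and therefore preserves $i\Gamma$. Thus $\Gamma=\bigoplus_l(\Gamma\cap\R e_l)$ has an orthogonal basis, as claimed.

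The set $\{m(A)=1\}$ is open because zeros need only be considered in a compact fundamental domain. Suppose $\vartheta(\cdot\,;A)$ has a zero $z$ of order $\mu\ge2$. The derivative of $\vartheta$ in the entry $A_{kl}$ is a nonzero constant multiple of $\partial_{z_k}\partial_{z_l}\vartheta$. Hence, for some multi-index $\kappa$ of length $\mu-2$, one of the functions $h=\re\partial_z^\kappa\vartheta$ or $h=\im\partial_z^\kappa\vartheta$ satisfies
\[
h=0,\qquad\nabla_zh=0,\qquad\nabla_Ah\ne0\qquad\text{at }(z,A).
\]
So $A$ is a critical value of the projection $(z,A)\mapsto A$ on the smooth manifold $\{h=0,\ \nabla_Ah\neq0\}$. There are countably many such $h$, and Sard's theorem completes the proof.
\end{proof}

In the rest of this section, $A$ ranges over a compact set of positive definite matrices. The constants $c,C,\eps_0>0$ depend only on that set, and $\asymp$ denotes a two-sided bound with such constants.

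\subsection{Sampling as multiplication}
Index the coefficients by $\gamma=A^{1/2}j$ and extend them $S\Gamma$-periodically. Define
\[
T\bm\alpha(w)=\sum_{\gamma\in\Gamma}\alpha_\gamma e^{-\pi\eps|\gamma+\eta/\eps|^2+2\pi i\gamma\cdot\xi},\qquad
\rho_{\bm\alpha}=(2/\eps)^{d/2}(\det A)^{1/2}\,|T\bm\alpha|^2 .
\]
As in \eqref{eq:theta}, expanding the square shows that
\begin{equation}\label{eq:rho}
\rho_{\bm\alpha}(w)=|F(w)|^2e^{-2\pi|\eta|^2/\eps}\qquad\text{with $F$ entire.}
\end{equation}
The density $\rho_{\bm\alpha}$ is periodic under $\Lambda=\Gamma^*+i\eps S\Gamma$. Since $\eps S=a(n-S)$, we have $\Lambda\subset\Gamma^*+ia\Gamma$. Both $\rho_{\bm\alpha}$ and $W_a$ are therefore functions on $X=\CC^d/\Lambda$. A related passage from univariate Gaussian sums to Fock spaces is used in \cite{BBG}.

\begin{theorem}\label{thm:identity}
Let $u=\sum_j\alpha_j\phi_j$ and $p=SA^{1/2}\tau$. Then $\int_X\rho_{\bm\alpha}=\norm{\bm\alpha}^2$, and
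\[
\norm u_n^2=a^{d/2}\int_XW_a(w+ip)\rho_{\bm\alpha}(w)\dint w,\qquad
\norm u_{L_2}^2=a^{d/2}\int_XM_a(\xi)\rho_{\bm\alpha}(w)\dint w .
\]
In particular, $cI\preceq\Phi\preceq CI$ and $\norm G\le C$.
\end{theorem}
\begin{proof}
For $\mu=A^{1/2}k$, we have $u(x_k)=S^{d/2}y_\mu$ with $y_\mu=\sum_{\gamma}\alpha_\gamma e^{-\pi|a\mu+p-\gamma|^2}$. This sequence is $n\Gamma$-periodic, and $\norm u_n^2=a^d\norm{\bm y}^2$, where the norm is taken over one period. Because $a+\eps=1$,
\[
a|P-\gamma|^2+\eps|Q-\gamma|^2=|aP+\eps Q-\gamma|^2+a\eps|P-Q|^2 .
\]
Multiply the Fourier series of $Z_a(w+ip)$ and $T\bm\alpha(w)$ in $\xi$, and apply this formula with $P=\mu+(\eta+p)/a$ and $Q=-\eta/\eps$. The result is
\begin{equation}\label{eq:product}
Z_a(w+ip)\,T\bm\alpha(w)=\sum_{\mu\in\Gamma}y_\mu\,e^{-\pi a\eps|\mu+p/a+\eta/(a\eps)|^2+2\pi i\mu\cdot\xi}.
\end{equation}
Now use Parseval's identity in $\xi$ and unfold the integral in $\eta$, noting that $\eps S=a\eps n$. This yields
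\begin{align*}
\int_X|T\bm\alpha|^2&=(\det A)^{-1/2}(\eps/2)^{d/2}\norm{\bm\alpha}^2,\\
\int_XW_a(\cdot+ip)|T\bm\alpha|^2&=(\det A)^{-1/2}(a\eps/2)^{d/2}\norm{\bm y}^2,
\end{align*}
which are the first two identities. The mean of $\norm u_n^2$ over $\tau\in[0,1/n]^d$ is $\norm u_{L_2}^2$, and $p$ then runs through a cell of $a\Gamma$. This gives the third identity. The matrix bounds follow from \eqref{eq:mean} and the boundedness of $W_a$.
\end{proof}

\subsection{Local estimates}
By \eqref{eq:rho}, the natural length scale of $\rho_{\bm\alpha}$ is $\sqrt\eps$, so we measure $\theta_a$ on that scale. Fix a closed ball $\B\subset\CC^d$ about the origin whose interior contains a fundamental domain of $\Gamma^*+ia\Gamma$ for all $a\in[1/2,1]$ and all $A$ considered. Put
\[
J(w)=\sum_{|\kappa|\le d}\eps^{|\kappa|}|\partial^\kappa\theta_a(w)|^2,\qquad J_*=\min_{\B}J .
\]
Theorem~\ref{thm:mult}, applied to $aA$, shows that these derivatives have no common zero. By compactness,
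\begin{equation}\label{eq:Jlow}
J_*\ge c\eps^d .
\end{equation}
The second estimate below is a uniform version of the classical division estimate for holomorphic functions.

\begin{lemma}\label{lem:local}
For $w\in\B$, $\zeta\in\CC^d$, and every entire function $f$,
\begin{align}
W_a(w+\sqrt\eps\zeta)&\le CJ(w)(1+|\zeta|)^{2d},\label{eq:up}\\
J(w)|f(0)|^2&\le C\int_{|\zeta|<1}W_a(w+\sqrt\eps\zeta)|f(\zeta)|^2\dint\zeta .\label{eq:div}
\end{align}
\end{lemma}
\begin{proof}
If $\sqrt\eps|\zeta|\le1$, the Taylor remainder of $\theta_a$ after degree $d$ is at most $C(\sqrt\eps|\zeta|)^{d+1}\le C\eps^{d/2}|\zeta|^d$. With \eqref{eq:Jlow}, this gives
\begin{equation}\label{eq:taylor}
|\theta_a(w+\sqrt\eps\zeta)|\le CJ(w)^{1/2}(1+|\zeta|)^d ,
\end{equation}
and $W_a\le|\theta_a|^2$. If $\sqrt\eps|\zeta|>1$, then $W_a\le C\le C\eps^d|\zeta|^{2d}$. This proves \eqref{eq:up}.

By \eqref{eq:taylor}, the function $h(\zeta)=J(w)^{-1/2}\theta_a(w+\sqrt\eps\zeta)$ belongs to the family of holomorphic functions on the unit ball with
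\[
\sup|h|\le C,\qquad\sum_{|\kappa|\le d}|\partial^\kappa h(0)|^2=1 .
\]
This family is compact by Montel's theorem and does not contain zero. Each member is not identically zero on some complex line through the origin. It therefore has no zero on some circle $\{e^{it}v: t\in\R\}$ with $|v|\le1/2$. A finite covering of the family gives one $c>0$ such that every member satisfies $|h|\ge c$ on such a circle. The maximum principle and the mean value inequality now yield
\[
|f(0)|^2\le c^{-2}\max_{|\zeta|\le1/2}|hf|^2\le C\int_{|\zeta|<1}|hf|^2\dint\zeta .
\]
Finally, $|\theta_a|^2\le CW_a$ within distance one of $\B$, which gives \eqref{eq:div}.
\end{proof}

The next lemma provides densities concentrated at any prescribed point.

\begin{lemma}\label{lem:packet}
Let $\eps\le\eps_0$ and $w_0=\xi_0+i\eta_0\in\CC^d$. Define the wave packet at $w_0$ by
\[
c_\gamma=e^{-\pi\eps|\gamma+\eta_0/\eps|^2-2\pi i\gamma\cdot\xi_0},\qquad \alpha_\gamma=\sum_{\nu\in\Gamma}c_{\gamma+S\nu}.
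\]
Then $\bm\alpha\neq0$. After normalizing to $\norm{\bm\alpha}=1$, every continuous $h$ on $X$ satisfies
\[
\Big|\int_Xh\rho_{\bm\alpha}-\int_{\CC^d}h(w_0+\sqrt\eps\zeta)e^{-\pi|\zeta|^2}\dint\zeta\Big|\le Ce^{-c/\eps}\norm h_\infty .
\]
\end{lemma}
\begin{proof}
Completing the square gives
\[
T\bm c(w)=e^{-\pi|\eta-\eta_0|^2/(2\eps)}\sum_{\gamma\in\Gamma}e^{-2\pi\eps|\gamma+(\eta+\eta_0)/(2\eps)|^2+2\pi i\gamma\cdot(\xi-\xi_0)} .
\]
Shifting $\bm c$ by $S\nu$ replaces $w_0$ by $w_0+i\eps S\nu$, up to a unimodular factor. Poisson summation therefore shows that $T\bm\alpha$ is a positive constant times
\[
\eps^{-d/2}\sum_{\ell\in\Lambda}\omega_\ell(w)\,e^{-\pi|w-w_0-\ell|^2/(2\eps)},\qquad|\omega_\ell(w)|=1 .
\]
Integrate the squared modulus of this expression against $h$ over $X$. The diagonal terms unfold to the Gaussian integral in the statement. The other terms contribute at most
\[
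\norm h_\infty\sum_{\ell\in\Lambda\setminus\{0\}}e^{-\pi|\ell|^2/(4\eps)}\le Ce^{-c/\eps}\norm h_\infty ,
\]
because $\Lambda\subset\Gamma^*+ia\Gamma$. The case $h=1$ shows that $\bm\alpha\ne0$ for small $\eps$ and that normalization changes the integral by a factor $1+\mathcal O(e^{-c/\eps})$.
\end{proof}

\section{Sharp error estimates}\label{sec:estimates}
We first determine the order of $\sigma$, $K_{\mathrm{opt}}$, $R$, and $1+\D$ for Gaussian bases. We then show that no other localized basis has a better exponent than the best Gaussians.

\subsection{Gaussian encoders}
Rescaling $\lambda$ allows us to assume $\mathrm L\preceq I$.

\begin{theorem}[Sharp discretization estimate]\label{thm:main}
Consider the basis \eqref{eq:basis}, let $m=m(A)$, and assume $c_LI\preceq\mathrm L\preceq I$ with $c_L>0$. For all $S<n\le2S$, all shifts $\tau$, and all $0\le\lambda\le1$,
\[
\sigma^2\asymp\eps^m,\qquad K_{\mathrm{opt}}\asymp\frac1{\lambda+\eps^m},\qquad R\asymp1+\D\asymp\frac1{\sqrt{\lambda+\eps^m}},
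\]
with constants depending only on $A$ and $c_L$. The same estimates hold with $J_*$ in place of $\eps^m$, and the constants are then uniform for $A$ in a compact set.
\end{theorem}
\begin{proof}
We prove the version with $J_*$ and then evaluate $J_*$. Throughout, $\norm u_{L_2}\asymp\norm{\bm\alpha}$ by Theorem~\ref{thm:identity}.

\subsubsection*{Lower bound for the sampling constant}
Fix $w\in\CC^d$. By \eqref{eq:rho},
\[
\rho_{\bm\alpha}(w+\sqrt\eps\zeta)=|f(\zeta)|^2e^{-2\pi|\im\zeta|^2},\qquad f(\zeta)=F(w+\sqrt\eps\zeta)\,e^{-\pi|\eta|^2/\eps+2\pi i\eta\cdot\zeta/\sqrt\eps}.
\]
Apply \eqref{eq:div} at a point of $\B$ congruent to $w+ip$ modulo the periods of $W_a$. This gives
\[
J_*\,\rho_{\bm\alpha}(w)\le C\int_{|\zeta|<1}W_a(w+ip+\sqrt\eps\zeta)\,\rho_{\bm\alpha}(w+\sqrt\eps\zeta)\dint\zeta .
\]
Integration over $w\in X$ and Theorem~\ref{thm:identity} yield $J_*\norm{\bm\alpha}^2\le C\norm{G\bm\alpha}^2$. Hence $\sigma^2\ge cJ_*$.

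If $\eps$ is bounded away from zero, then $J_*$ and all singular values of $G$ and $H$ are of order one, and the claims follow from Lemma~\ref{lem:basic}. We may therefore assume that $\eps$ is small.

\subsubsection*{Test vectors}
Since $J(0)\ge\theta_a(0)^2\ge1\ge\lambda$ and $\B$ is connected, there is $w_1\in\B$ with
\[
J_1\coloneqq J(w_1)=\max(\lambda,J_*).
\]
Let $\bm\alpha$ be the normalized wave packet at $w_1-ip$. Apply Lemma~\ref{lem:packet} to $W_a(\cdot+ip)$ and to its square. The Gaussian integrals are bounded above by \eqref{eq:up}, and the first is bounded below by \eqref{eq:div} with $f=1$. The exponentially small errors are negligible by \eqref{eq:Jlow}. Thus
\begin{equation}\label{eq:test}
\norm{G\bm\alpha}^2\asymp J_1,\qquad\int_XW_a(\cdot+ip)^2\rho_{\bm\alpha}\le CJ_1^2 .
\end{equation}
Polarizing the identity for $\norm u_n^2$ and using the Cauchy--Schwarz inequality gives, for every unit vector $\bm\alpha'$,
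\[
|\langle\widehat\Phi\bm\alpha,\bm\alpha'\rangle|\le\int_XW_a(\cdot+ip)\sqrt{\rho_{\bm\alpha}\rho_{\bm\alpha'}}\le CJ_1 .
\]
Hence $\norm{H\bm\alpha}\le CJ_1+\lambda\le CJ_1$.

\subsubsection*{Combining the estimates}
The choice $\lambda=0$ in \eqref{eq:test} gives $\sigma^2\le CJ_*$. So the smallest eigenvalue of $\widehat\Phi$ has order $J_*$, and that of $H$ has order $\lambda+J_*$. This determines $K_{\mathrm{opt}}$. Since $G^\top G\preceq H$,
\[
cJ_1^{-1/2}\le\frac{\norm{G\bm\alpha}}{\norm{H\bm\alpha}}\le\norm{GH^{-1}}\le\norm{H^{-1}}^{1/2}\le CJ_1^{-1/2}.
\]
Lemma~\ref{lem:basic} gives $R\asymp J_1^{-1/2}$. In particular $R\ge c$, and so $1+\D\asymp R$.

\subsubsection*{The order of $J_*$}
Now fix $A$. The derivatives of $\theta_1$ of order at most $m$ have no common zero. By continuity, $\sum_{|\kappa|\le m}|\partial^\kappa\theta_a|^2\ge c$ on $\B$ for $a$ near one, so $J_*\ge c\eps^m$.

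Conversely, let $w_*\in\B$ be a zero of $\theta_1$ of order $m$. The series \eqref{eq:theta} satisfies the heat equation $\partial_a\theta_a=(4\pi)^{-1}\sum_k\partial_{w_k}^2\theta_a$. Therefore $\partial_a^l\partial^\kappa\theta_a(w_*)$ vanishes at $a=1$ whenever $2l+|\kappa|<m$. Taylor's formula in $a$ gives
\[
|\partial^\kappa\theta_a(w_*)|\le C\eps^{(m-|\kappa|)/2},\qquad|\kappa|\le m .
\]
Every term of $J(w_*)$ is thus at most $C\eps^m$.
\end{proof}

The factor $1/\lambda$ in \eqref{eq:source} consequently has the correct order for $\eps^m\le\lambda\le1$. For smaller $\lambda$, it can be lowered to order $\eps^{-m}$ and no further. In contrast, $\norm{(\Phi+\lambda\mathrm L)^{-1}}$ stays bounded.

\begin{remark}
The lower bounds carry over to the full operator estimate in \cite[Section 3.2]{DYB}. Take the coefficients as the latent code, the zero velocity field, and the decoder $\bm\alpha\mapsto\sum_j\alpha_j\phi_j$. The Lipschitz constants of these components are bounded independently of $S$, and the time stepping is exact. The continuous and discretized operators are then $\P^\lambda$ and $\widehat\P^\lambda$, whose relative distance on $\mathcal T_n$ is $\D$.
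\end{remark}

\begin{remark}
On the torus, the regularizer of \cite{DYB} reduces to $\norm{\Delta u}_{L_2}^2+\gamma_1\norm{\bm\alpha}^2$ with $\gamma_1\ge0$. The matrix of the first term is circulant. Up to a common factor, its eigenvalues are values of the positive, continuous, periodic function $\omega\mapsto\sum_{\nu\in\Z^d}|\omega+\nu|^4|\widehat g(\omega+\nu)|^2$. After normalization, the hypothesis on $\mathrm L$ therefore holds with $c_L$ independent of $S$ and $\gamma_1$, although $c_L$ is small for wide Gaussians. The lower bounds on $K_{\mathrm{opt}}$, $R$, and $1+\D$ do not depend on $c_L$.
\end{remark}

For comparison with \cite{BGL,GRS}, we record the corresponding statement on $\R^d$.

\begin{corollary}
Fix $A$. For real $a\in[1/2,1)$, the optimal lower frame bound of the system $g_{kl}(x)=e^{2\pi il\cdot x}g(x-ak)$, $k,l\in\Z^d$, in $L_2(\R^d)$ has order $(1-a)^{m(A)}$.
\end{corollary}
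\begin{proof}
Take $\bm\alpha\in\ell_2(\Gamma)$ and $\Lambda=\Gamma^*$, and omit the periodization in Lemma~\ref{lem:packet}. Identity \eqref{eq:product} and its two Parseval formulas remain valid, with $\eta$ integrated over $\R^d$. The two bounds on $\sigma$ above use only these formulas, Lemmas~\ref{lem:local} and~\ref{lem:packet}, and translation invariance of the measure on $X$. They show that, uniformly in $x$,
\[
\inf_{\norm{\bm\alpha}=1}\sum_k\Big|\sum_j\alpha_j\,g(x+j-ak)\Big|^2\asymp(1-a)^{m(A)},
\]
with test vectors that depend continuously on $x$. It remains to insert this into
\[
\sum_{k,l}|\langle f,g_{kl}\rangle|^2=\int_{[0,1]^d}\sum_k\Big|\sum_jf(x+j)\,g(x+j-ak)\Big|^2\dint x ,
\]
which is Parseval's identity in $l$.
\end{proof}

\subsection{A lower bound for all localized bases}
The RONOM framework allows bases other than Gaussians. We call a basis of $S^d$ functions \emph{$B$-localized} if $\Phi\succeq B^{-1}I$ and
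\[
\phi_j(x)=S^{d/2}\sum_{\nu\in\Z^d}g_j\big(S(x+\nu-p_j)\big),\qquad |g_j(y)|+|\nabla g_j(y)|\le B(1+|y|)^{-d-2}\ \text{ a.e.},
\]
where each $g_j$ is Lipschitz and each cube of side $1/S$ in $\T^d$ contains at most $B$ of the centers $p_j$. The generators may all differ. Examples are the bases \eqref{eq:basis}, continuous B-splines of fixed degree, and normalized Lagrange elements of fixed degree on quasi-uniform, shape-regular meshes.

The next theorem is an obstruction of Balian--Low type. For Gabor systems, the same order follows from \cite{GRS}, but here no common generator is assumed. The proof slides the grid through one cell and counts what is transported, an idea borrowed from the charge pump of Thouless \cite{Thouless}.

\begin{theorem}\label{thm:local}
For every $B$-localized basis and all $S<n\le2S$, there is a shift $\tau$ along the first axis such that
\[
\sigma^2\le C\eps,\qquad C=C(d,B).
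\]
For this shift, let $\mathcal R$ be any map from samples to $\V$, linear or not, with $\norm{\mathcal Ru-u}_{L_2}\le\frac12\norm u_{L_2}$ for all $u\in\V$. Then its Lipschitz constant from $\norm\cdot_n$ to $L_2$ is at least $(4C\eps)^{-1/2}$.
\end{theorem}
\begin{proof}
As $\Phi\succeq B^{-1}I$, it suffices to find a shift for which the smallest singular value of $G$ is at most $C\sqrt\eps$. This uses only the decay and the density of the centers. Mollifying the $g_j$ preserves the decay up to a constant, and the sampling matrices converge uniformly in $\tau$. We may thus assume $g_j\in C^1$.

For $(s,t)\in[0,1]^2$, define the $n^d\times S^d$ matrix
\[
G(s,t)_{kj}=a^{d/2}\sum_{\nu\in\Z^d}g_j(Sy)\,e^{2\pi ity_1},\qquad y=\frac{k+se_1}{n}+\nu-p_j .
\]
Then $G(s,0)$ is the sampling matrix for $\tau=se_1/n$. The matrix with entries $\sum_\nu(1+S|y|)^{-d-1}$ has bounded row and column sums, by the density assumption and $n\le2S$. Schur's test gives
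\begin{equation}\label{eq:schur}
\norm{\partial_sG}\le C,\qquad\norm{\partial_tG}\le C/S .
\end{equation}
Let $\mu$ be the minimum over the square of the smallest singular value of $G(s,t)$. We claim that $\mu^2\le C\eps$, and may assume $\mu>0$. Put
\[
G^+=(G^*G)^{-1}G^*,\quad\Pi=I-GG^+,\quad\omega_s=\tr(G^+\partial_sG),\quad\omega_t=\tr(G^+\partial_tG).
\]
The orthogonal projection $\Pi$ has rank $n^d-S^d$. For either partial derivative, $\partial G^+=-G^+(\partial G)G^++(G^*G)^{-1}(\partial G)^*\Pi$. The mixed derivative of $G$ is continuous, so cyclicity of the trace yields
\[
\partial_t\omega_s-\partial_s\omega_t=\tr\Big((G^*G)^{-1}\big[(\partial_tG)^*\Pi\,\partial_sG-(\partial_sG)^*\Pi\,\partial_tG\big]\Big).
\]
The modulus of a trace is at most the rank times the norm. By \eqref{eq:schur},
\begin{equation}\label{eq:curv}
|\partial_t\omega_s-\partial_s\omega_t|\le\frac{C(n^d-S^d)}{S\mu^2}.
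\end{equation}

Next, compare opposite sides of the square. The matrix $G(1,t)$ is a fixed row permutation of $G(0,t)$, so $\omega_t(1,t)=\omega_t(0,t)$. Moreover, $G(s,1)=e^{2\pi is/n}UG(s,0)U'$, where $U$ and $U'$ are diagonal with entries $e^{2\pi ik_1/n}$ and $e^{-2\pi i(p_j)_1}$. Hence $\omega_s(s,1)=\omega_s(s,0)+2\pi iS^d/n$, and
\[
\int_{[0,1]^2}(\partial_t\omega_s-\partial_s\omega_t)\dint s\dint t=\frac{2\pi iS^d}{n}.
\]
Together with \eqref{eq:curv}, this gives $\mu^2\le C(a^{-d}-1)\le C\eps$.

If $\mu$ is attained at $(s,t)$, then \eqref{eq:schur} bounds the smallest singular value of $G(s,0)$ by $\mu+C/S$. This is at most $C\sqrt\eps$, since $\eps\ge1/(2S)$. Finally, $\mathcal R0=0$, while $\norm{\mathcal Ru}_{L_2}\ge\frac12\norm u_{L_2}$ for a function $u$ attaining $\sigma$. This proves the last claim.
\end{proof}

\begin{remark}
Localization cannot be dropped, since trigonometric polynomials of degree less than $S/2$ in each variable have $\sigma=1$. For a tensor product of univariate bases, $G$ and $\Phi$ are Kronecker products, so $\sigma$ is multiplicative. Theorem~\ref{thm:local} then gives $\sigma^2\le C\eps^d$ at some shift for every tensor product of localized bases. For $d\ge2$, the optimal exponent thus requires a nonseparable basis.
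\end{remark}

\subsection{The leading constant}
For Gaussians with the optimal exponent, the asymptotic constant is explicit. The proof is given in Appendix~\ref{app:constant}.

\begin{theorem}\label{thm:constant}
If $m(A)=1$, then $\sigma^2/\eps\to\beta(A)$ as $\eps\to0$, uniformly in $S$, $n$, and $\tau$, where
\[
\beta(A)=\min_{\theta_1(w)=0}\frac{|\nabla\theta_1(w)|^2e^{-2\pi|\eta|^2}}{\pi M_1(\xi)}>0
\]
and $\nabla$ is the complex gradient. For $d=1$ and $A=t$, this equals
\begin{equation}\label{eq:beta}
\beta(t)=\frac{2\pi}{t}\,\frac{\big(\sum_{l\ge0}(-1)^l(2l+1)e^{-\pi l(l+1)/t}\big)^2}{\sum_{l\ge0}e^{-2\pi l(l+1)/t}} .
\end{equation}
\end{theorem}

\section{Examples}
This section applies the estimates to the basis of \cite{DYB} and to a modification of it. All numbers are evaluations of the formulas above.

\subsection{The isotropic basis of RONOM}
Let $A=tI$ with $t=\ln2/\pi$. On the unshifted training grid $n=S$, the matrix $G$ is circulant with eigenvalues $\vartheta(k/S;A)$. Poisson summation bounds these below by a positive constant independent of $S$, so the encoder is stable there. Adding one point in each direction changes this. By Theorem~\ref{thm:constant} and the Kronecker product structure,
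\begin{equation}\label{eq:iso}
R\sim(S/\beta)^{d/2}\qquad\text{for }n=S+1,\ \lambda=0,\ S\to\infty ,
\end{equation}
where $\beta=\beta(t)\approx2\pi^2/\ln2\approx28.48$. At the resolution $S=32$ used in \cite{DYB}, this leading term is close to one and predicts no visible effect. For $d=2$ and $S=1024$, it is about $36$.

The implementation in \cite{DYB} works on the unit cube and adds centers outside the boundary instead of periodizing. The instability persists there, because it is located in the interior.

\begin{corollary}
Let $n=S+1$, and let $\V\subset C([0,1]^d)$ contain the functions $2^{-|Sx-j|^2}$ for $j\in\{0,\dots,S\}^d$. Let $\norm\cdot_n$ be the trapezoidal seminorm on $\{0,1/n,\dots,1\}^d$. Then $\V$ contains a function $u\neq0$ with $\norm u_{L_2}/\norm u_n\sim(S/\beta)^{d/2}$ as $S\to\infty$.
\end{corollary}
\begin{proof}
By taking tensor products, it suffices to treat $d=1$. Let
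\[
u(x)=\sum_{j=0}^S c_j\,2^{-(Sx-j)^2},\qquad c_j=(-1)^j\,2^{-(j-n/2)^2/n}.
\]
The $c_j$, $j\in\Z$, generate the wave packet at the zero $w_*=\frac1{2\sqrt t}-\frac{i\sqrt t}2$ of $\theta_1$. The corresponding periodic function is $u_{\mathrm{per}}(x)=\sum_{j,\nu\in\Z}c_j2^{-(S(x+\nu)-j)^2}$. By the first step of Appendix~\ref{app:constant}, it has the stated ratio of norms, and $\norm{u_{\mathrm{per}}}_{L_2}\ge cS^{-1/2}$ by Theorem~\ref{thm:identity}. For large $S$ and $x\in[0,1]$, every term of $u_{\mathrm{per}}-u$ has $|j-n/2|\ge S/5$ or $|S(x+\nu)-j|\ge S/5$. Hence $u_{\mathrm{per}}-u=\mathcal O(e^{-cS})$ uniformly on $[0,1]$, which does not change the asymptotic ratio.
\end{proof}

\subsection{Tilted Gaussians in the plane}
In two dimensions, an off-diagonal entry lowers the exponent without moving the centers or changing the size of the basis. The following estimate is uniform down to zero tilt.

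\begin{theorem}\label{thm:tilt}
Fix $t>0$ and let $A=t\left(\begin{smallmatrix}1&\delta\\\delta&1\end{smallmatrix}\right)$ with $|\delta|\le1/2$. Then the estimates of Theorem~\ref{thm:main} hold with $\eps(\eps+|\delta|)$ in place of $\eps^m$, with constants depending only on $t$ and $c_L$.
\end{theorem}
\begin{proof}
We show that $J_*\asymp\eps(\eps+|\delta|)$. Every nonzero $j\in\Z^2$ satisfies $j^\top Aj\ge t$. A diagonal matrix $U^\top AU$ with $U\in GL_2(\Z)$ would therefore have determinant at least $t^2$, which forces $\delta=0$. By Theorem~\ref{thm:mult}, $\theta_a$ has no multiple zero when $\delta\ne0$. For $\delta=0$, its multiple zeros are the nondegenerate critical points at which both univariate factors vanish. Outside a fixed neighborhood of these points in the compact set of triples $(w,a,\delta)$, we have $J\ge c\eps$.

Near such a point, the holomorphic Morse lemma with parameters gives coordinates $\zeta$ in which
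\[
\theta_a=\zeta_1\zeta_2+\mu(a,\delta),\qquad\mu(a,0)=0 .
\]
The derivative of the critical value is $\partial_\delta\mu(a,0)=\frac{at}{2\pi}\partial_{z_1}\partial_{z_2}\vartheta(z;atI)$, evaluated at the critical point, and is nonzero. Hence $|\mu|\asymp|\delta|$ for small $\delta$. By the chain rule,
\[
J\asymp|\zeta_1\zeta_2+\mu|^2+\eps|\zeta|^2+\eps^2 ,
\]
uniformly over the finitely many charts needed. If $|\zeta|^2\ge|\mu|$, the right-hand side is at least $\eps(\eps+|\mu|)$. Otherwise, it is at least $|\mu|^2/4+\eps^2\ge\frac12\eps(\eps+|\mu|)$. This proves the lower bound. For small $\delta$, the point $\zeta_1=-\zeta_2=\sqrt\mu$ gives the upper bound. For $|\delta|$ bounded away from zero, it follows from $J\le C\eps$ at any zero of $\theta_a$.
\end{proof}

For $n=S+1$ and $\lambda=0$, the amplification therefore has order $S/\sqrt{1+S|\delta|}$. A fixed nonzero tilt lowers it from $S$ to $\sqrt S$. By Theorem~\ref{thm:local}, no localized basis does better for all shifts.

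\section{Conclusion}
The encoder estimate of RONOM controls the discretized projection through the regularizer alone. For Gaussian bases on the torus, regularizers of bounded condition number, and uniform grids up to twice the training resolution, this has the optimal order until $\lambda$ falls below $\eps^m$. The exponent $m$ is the maximal multiplicity of a theta divisor. Isotropic Gaussians on a Cartesian grid have the worst exponent $d$. Almost every other covariance has exponent one, which is optimal among localized bases when all shifts of the grid are allowed.

\section{Future work}
The identity \eqref{eq:product} requires the same refinement ratio in every direction, so matching bounds for unequal ratios and for point clouds remain open. On the cube, we proved only the lower bound on the amplification, and exterior centers may cause further losses. It would also be useful to find the covariance that maximizes $\beta(A)$ at a given determinant, and to test whether tilted Gaussians improve trained models at high resolution.

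\appendix
\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}
Write $W=W_a(\cdot+ip)$ and $\beta=\beta(A)$. By Theorem~\ref{thm:identity}, $\sigma^2$ is the minimum of $E/E_0$ over unit vectors $\bm\alpha$, where
\[
E=\int_XW\rho,\qquad E_0=\int_XM_a\rho\asymp1,\qquad\rho=\rho_{\bm\alpha}.
\]

\subsubsection*{Upper bound}
Let $w_*$ attain the minimum defining $\beta$, and take the wave packet at $w_*-ip$. Since $\theta_a(w_*)=\mathcal O(\eps)$,
\[
\eps^{-1}W_a(w_*+\sqrt\eps\zeta)\to|\nabla\theta_1(w_*)\cdot\zeta|^2e^{-2\pi|\im w_*|^2}.
\]
After enlarging $\B$ to contain $w_*$, estimate \eqref{eq:up} and $J(w_*)\le C\eps$ justify dominated convergence. Lemma~\ref{lem:packet} and $\int_{\CC^d}|v\cdot\zeta|^2e^{-\pi|\zeta|^2}\dint\zeta=|v|^2/\pi$ then give $E/(\eps E_0)\to\beta$.

\subsubsection*{Lower bound}
Let $\psi=2\pi|\eta|^2$, so that $\partial_k\bar\partial_l\psi=\pi\delta_{kl}$. For an entire $f$ and $s>0$, put $h=|f|^2e^{-\psi/s}$ and $v_k=e^{-\psi/(2s)}(\partial_kf-s^{-1}f\partial_k\psi)$. Differentiation gives
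\begin{equation}\label{eq:ddbar}
\partial_kh=v_k\bar fe^{-\psi/(2s)},\qquad v_k\bar v_l=\partial_k\bar\partial_lh+\frac\pi s\delta_{kl}h .
\end{equation}
Let $q$ be the vector $v$ for $(f,s)=(\theta_a,a)$, evaluated at $w+ip$, and let $r$ be the vector for $(F,\eps)$. By \eqref{eq:ddbar}, the products $q_k\bar q_l$ and $r_k\bar r_l$ are functions on $X$, and the former have uniformly bounded derivatives. Set $N=\int_X|q|^2\rho$. Integration by parts yields
\begin{align*}
\int_X\sum_k\bar\partial_kW\,\partial_k\rho&=-N+\frac{\pi d}aE,\\
\int_X\Big|\sum_k\bar q_kr_k\Big|^2&=\int_X\sum_{k,l}\bar q_kq_l\Big(\partial_k\bar\partial_l\rho+\frac\pi\eps\delta_{kl}\rho\Big)\le\frac\pi\eps N+C .
\end{align*}
The first integrand has modulus $\sqrt{W\rho}\,|\sum_k\bar q_kr_k|$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:cs}
\Big(N-\frac{\pi d}aE\Big)^2\le E\Big(\frac\pi\eps N+C\Big).
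\end{equation}

Fix $0<\beta'<\beta$. For $a=1$, we have $|q|^2>\pi\beta'M_1$ on the zero set of $W$. By compactness, there is $C'$ with $|q|^2+C'W>\pi\beta'M_a$ everywhere for $a=1$. By continuity and periodicity, the same holds for all $a$ near one and all $p$. Let $\bm\alpha$ be a minimizer. The upper bound gives $E=\mathcal O(\eps)$, and hence $N\ge\pi\beta'E_0-\mathcal O(\eps)$ is bounded away from zero. Inequality \eqref{eq:cs} now implies
\[
E\ge(1-\mathcal O(\eps))\frac{\eps N}\pi\ge(1-\mathcal O(\eps))\,\eps\beta'E_0 .
\]
Letting $\beta'\uparrow\beta$ proves the limit.

\subsubsection*{The univariate constant}
For $d=1$ and $A=t$, the only zero of $\theta_1$ modulo periods has $\xi=1/(2\sqrt t)$ and $\eta=\sqrt t/2$. For this $\xi$, Poisson summation gives
\[
Z_1(\xi+i\eta)=t^{-1/2}\sum_{l\in\Z}e^{-\pi(l+1/2)^2/t}\,e^{2\pi i\eta(l+1/2)/\sqrt t}.
\]
At the zero, it follows that
\[
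|\theta_1'|e^{-\pi\eta^2}=|\partial_\eta Z_1|=\frac{2\pi}te^{-\pi/(4t)}\Big|\sum_{l\ge0}(-1)^l(2l+1)e^{-\pi l(l+1)/t}\Big| .
\]
By \eqref{eq:mean}, $M_1(\xi)=\frac2te^{-\pi/(2t)}\sum_{l\ge0}e^{-2\pi l(l+1)/t}$. Substitution gives \eqref{eq:beta}.

\begin{thebibliography}{99}

\bibitem{AM}
{\sc A.~Andreotti and A.~L. Mayer}, {\em On period relations for abelian integrals on algebraic curves}, Ann. Scuola Norm. Sup. Pisa (3), 21 (1967), pp.~189--238.

\bibitem{BBG}
{\sc A.~Baranov, Y.~Belov, and K.~Gr\"ochenig}, {\em Complete interpolating sequences for the Gaussian shift-invariant space}, arXiv:2112.01248, 2021.

\bibitem{ReNO}
{\sc F.~Bartolucci, E.~de B\'ezenac, B.~Raoni\'c, R.~Molinaro, S.~Mishra, and R.~Alaifari}, {\em Representation equivalent neural operators: a framework for alias-free operator learning}, in Advances in Neural Information Processing Systems 36, 2023.

\bibitem{BGL}
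{\sc A.~Borichev, K.~Gr\"ochenig, and Y.~Lyubarskii}, {\em Frame constants of Gabor frames near the critical density}, J. Math. Pures Appl., 94 (2010), pp.~170--182.

\bibitem{CP}
{\sc A.~Caragea and G.~Pfander}, {\em Schwartz-class Gabor windows and the Balian--Low classification}, arXiv:2609.06255, 2026.

\bibitem{DLT}
{\sc J.~de Dios Pont, L.~Liehr, and M.~A. Taylor}, {\em On the existence problem of regular Gabor frames}, arXiv:2606.26052, 2026.

\bibitem{DYB}
{\sc S.~Dummer, D.~Ye, and C.~Brune}, {\em RONOM: Reduced-order neural operator modeling}, arXiv:2507.12814, 2025.

\bibitem{GRS}
{\sc K.~Gr\"ochenig, J.~L. Romero, and M.~Speckbacher}, {\em Lipschitz continuity of spectra of pseudodifferential operators in a weighted Sj\"ostrand class and Gabor frame bounds}, arXiv:2207.08669, 2022.

\bibitem{Kollar}
{\sc J.~Koll\'ar}, {\em Shafarevich Maps and Automorphic Forms}, Princeton University Press, 1995.

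\bibitem{LST}
{\sc S.~Lanthaler, A.~M. Stuart, and M.~Trautner}, {\em Discretization error of Fourier neural operators}, arXiv:2405.02221, 2024.

\bibitem{LW}
{\sc F.~Luef and X.~Wang}, {\em Gaussian Gabor frames, Seshadri constants and generalized Buser--Sarnak invariants}, Geom. Funct. Anal., 33 (2023); arXiv:2107.04988.

\bibitem{CNO}
{\sc B.~Raoni\'c et al.}, {\em Convolutional neural operators for robust and accurate learning of PDEs}, in Advances in Neural Information Processing Systems 36, 2023.

\bibitem{RUZ}
{\sc J.~L. Romero, A.~Ulanovskii, and I.~Zlotnikov}, {\em Sampling in the shift-invariant space generated by the bivariate Gaussian function}, arXiv:2306.13619, 2023.

\bibitem{SV}
{\sc R.~Smith and R.~Varley}, {\em Multiplicity $g$ points on theta divisors}, Duke Math. J., 82 (1996), pp.~319--326.

\bibitem{Thouless}
{\sc D.~J. Thouless}, {\em Quantization of particle transport}, Phys. Rev. B, 27 (1983), pp.~6083--6087.

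\end{thebibliography}

\end{document}
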